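# Certifying Group Fairness Node by Node: Sharp Limits for Oblique Decision Forests with Bounded Sigmoid Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

A soft-routed oblique decision tree can be checked for fairness one node at a time. Basu Roy Chowdhury et al. (2024) proved that if every gate of a tree of height $h$ differs by at most $\epsilon$ on average over paired members of two groups, then the demographic parity gap is at most $h2^h\epsilon$. We determine how far this can be improved for sigmoid gates, leaves in $[-1,1]$, inputs of norm at most $B$ in $\mathbb R^d$, and weights of norm at most $R$ at each node. Fix $RB$, let $h$ be large and $d\ge3$, and put $C=RB\sqrt h/4$ and $N=\log\min\{d,1/\epsilon\}$. The worst gap over all trees and all paired populations is
$$\epsilon\,\exp\big(\Psi(N)+O(h^{1/3}\log h)\big),$$
where $\Psi(N)=N$ for $N\le C$ and $\Psi(N)=2C-C^2/N$ for $N\ge C$. In high dimension, the worst gap therefore falls from nearly its maximum to nearly zero as $\log(1/\epsilon)$ crosses $C$. The lower bound comes from a tree that performs a random walk in the hyperbolic plane. Under the same assumptions, we also find the exact leading exponent of the worst-case Rademacher complexity at every sample size.

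## 1 Introduction

Demographic parity asks that a model have the same mean output on two demographic groups. This condition couples all the parameters of the model, so it is attractive to replace it by conditions on individual components. *Aranyani* (Basu Roy Chowdhury et al., 2024) does this for soft-routed oblique decision forests by constraining each gate separately.

Two lemmas of that paper describe the effect of the tree height $h$. The first converts a node tolerance $\epsilon$ into a parity gap of at most $h2^h\epsilon$. The second states the Rademacher bound $2^h/\sqrt n$. Neither comes with a lower bound. This leaves open how fair each node must be before the tree is guaranteed to be fair.

We answer this question for sigmoid gates when the product $\rho$ of the input norm bound and the per-node weight bound is fixed and $h$ grows. Our main theorem gives the joint dependence on height, dimension and tolerance, including the leading constant in the exponent. The table lists three consequences of our results for unrestricted dimension. Each entry in the last column is optimal up to a factor $e^{o(\sqrt h)}$.

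| Quantity | Basu Roy Chowdhury et al. | This work ($\rho$ fixed) |
|---|---|---|
| Constant $K$ in $\mathrm{DP}\le K\epsilon$ | $h2^h$ | $e^{\rho\sqrt h/2}$ |
| Tolerance below which the gap must be small | $2^{-h}/h$ | $e^{-\rho\sqrt h/4}$ |
| Constant $K$ in $\hat R_n\le K/\sqrt n$ | $2^h$ | $e^{(2-\sqrt2)\rho\sqrt h/4}$ |

The order $\sqrt h$ is what the regret of online gradient descent suggests. The difficulty lies in the exact exponents, which require a tree that wastes a vanishing fraction of both its height and its norm budget. We build one from Möbius maps of the unit disc.

The remaining sections (a) fix the model (Section 2), (b) pose the problem and describe the extremal trees (Section 3), (c) state the bounds (Section 4), and (d) discuss earlier work (Section 5). Appendix A contains the proofs.

## 2 Oblique Decision Trees

Let $\sigma(s)=1/(1+e^{-s})$. All logarithms are natural.

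**Definition 1 (Soft-routed tree).** Each internal node $v$ of a complete binary tree of height $h$ has a gate $n_v(x)=\sigma(\langle w_v,x\rangle+b_v)$. An input $x\in\mathbb R^d$ moves left with probability $n_v(x)$ and right otherwise. Let $p_v(x)$ be the probability of reaching $v$. The output is $f(x)=\sum_l p_l(x)\theta_l$, where $l$ ranges over the leaves.

We assume $\|x\|\le B$ and $\|w_v\|\le R$ at each node. Only $\rho=RB>0$ matters, so we rescale and work throughout with
$$\|x\|\le1,\qquad \|w_v\|\le\rho,\qquad b_v\in\mathbb R,\qquad |\theta_l|\le1. \tag{1}$$
Unless stated otherwise, $\rho$ is fixed, $h$ is sufficiently large in terms of $\rho$, and implied constants depend only on $\rho$. A forest is an average of trees, so our upper bounds also hold for forests.

A Frobenius bound on all parameters together, as used by Basu Roy Chowdhury et al., implies the per-node bound. Our upper bounds apply in that setting too. Our examples use only the per-node bound.

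## 3 Möbius Trees: Extremal Oblique Decision Trees

### 3.1 Problem Formulation

Let $(X_0,X_1)$ be a random pair of inputs, where $X_a$ has the distribution of group $a$. The demographic parity gap is
$$\mathrm{DP}=|\mathbb Ef(X_0)-\mathbb Ef(X_1)|\le2 .$$
The node-level hypothesis is
$$\mathbb E\,|n_v(X_0)-n_v(X_1)|\le\epsilon\quad\text{for every internal node }v. \tag{2}$$
The proof of the bound $h2^h\epsilon$ pairs two equally large groups, and it is valid for every pairing. Accordingly, let $\mathrm{DP}^*(h,d,\epsilon)$ be the supremum of $\mathrm{DP}$ over all trees and all joint laws of $(X_0,X_1)$ satisfying (1) and (2). Our examples are finite groups of equal size, paired one to one, with leaves $\pm1$.

Some weight bound is needed to improve on the order $2^h$. Take a binary search tree on the line with alternating leaves. Place one pair across each of its $2^h-1$ thresholds, with $X_0$ on the positive side. As the weights grow, $\mathrm{DP}\to2$ while the left side of (2) tends to $1/(2^h-1)$.

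We use the notation
$$C=\frac{\rho\sqrt h}{4},\qquad \Delta=h^{1/3}\log h,$$
$$\Psi(N)=\min_{0<\beta\le1}\big\{\beta^2N+2C(1-\beta)\big\}=\begin{cases}N,&0\le N\le C,\\ 2C-C^2/N,&N\ge C.\end{cases} \tag{3}$$
The function $\Psi$ is nondecreasing and 1-Lipschitz in $N$. It is 2-Lipschitz in $C$.

### 3.2 Routing in the Hyperbolic Plane

We first build a tree whose leaf tries to identify which of $M$ inputs it received. Let $h$ be even and set
$$D=\max\{C,\ \log M+\Delta\},\qquad \gamma=\sqrt{D/h},\qquad A=\rho/\sqrt D .$$
We will only use parameters for which $\gamma$ is small. For $z$ in the open unit disc, let $\varphi_z(\zeta)=(\zeta-z)/(1-\bar z\zeta)$.

**Inputs.** For $j=1,\dots,M$, put $\zeta_j=\sqrt{1-e^{-D}}\,e^{2\pi \mathrm ij/M}$ and
$$x_j=D^{-1/2}\big(\zeta_j^{\,p}/\sqrt p\big)_{p\ge1}\in\ell^2(\mathbb C).$$
These are unit vectors, because $\sum_p|\zeta|^{2p}/p=-\log(1-|\zeta|^2)$.

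**Gates.** Define the linear functional
$$L_z(x)=(1-|z|^2)\sum_{p\ge1}\sqrt p\,\bar z^{\,p-1}x(p).$$
It has norm one, because $\sum_p p|z|^{2p-2}=(1-|z|^2)^{-2}$. Summing a geometric series gives
$$\rho L_z(x_j)-Az=A\,\varphi_z(\zeta_j). \tag{4}$$
Regard $\ell^2(\mathbb C)$ as a real Hilbert space. The real and imaginary parts of $\rho L_z(x)-Az$ are then affine functions with weight norm $\rho$. Projecting the weights onto the real span of the $x_j$ preserves (4) and places the construction in $\mathbb R^M$.

**Routing.** The tree has $T=h/2$ rounds of two levels each. It keeps a state $z_k$ determined by the path so far, starting from $z_0=0$. In round $k$, the two gates have logits $\operatorname{Re}$ and $\operatorname{Im}$ of $\rho L_{z_k}(x)-Az_k$. Record their outcomes as $y_1,y_2\in\{\pm1\}$, with $+1$ meaning left, and set
$$y=y_1+\mathrm iy_2,\qquad z_{k+1}=\varphi_{z_k}^{-1}(\gamma y).$$
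Label each leaf $l$ by the index $\hat\jmath(l)$ of a point $\zeta_j$ nearest to its final state $z_T$. The probability of identifying $x_j$ is
$$P_j=\sum_{l:\ \hat\jmath(l)=j}p_l(x_j).$$

We call this the *Möbius tree*. Each step has the same hyperbolic length, so the Euclidean steps shrink as $z_k$ approaches the circle. By (4), one unit-norm input can be queried at all these scales with the same gain $A$.

### 3.3 Hiding the Protected Attribute

Now let $h$ have either parity. Let $\omega=h^{-1/4}$, let $k$ be an odd integer in $[\sqrt h,\sqrt h+2]$, and let $h'$ be the largest even integer at most $h-2k$. Take the Möbius tree for $M$ inputs, height $h'$ and weight bound $\rho'=\rho\sqrt{1-2\omega}$.

Draw $J\in\{1,\dots,M\}$ and $S\in\{\pm1\}$ uniformly and independently. For a parameter $0<t\le\sqrt\omega$, set
$$X_a=\big(\sqrt{1-2\omega}\;x_J,\ \ \sqrt\omega\,S,\ \ (-1)^a\,tS\,e_J\big)\in\mathbb R^M\times\mathbb R\times\mathbb R^M. \tag{5}$$
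These vectors have norm at most one. The tree has three stages.

1. Run the Möbius tree on the first block, with weights divided by $\sqrt{1-2\omega}$, and obtain $\hat\jmath$.
2. Use $k$ levels whose logit is $\rho$ times the middle coordinate.
3. Use $k$ levels whose logit is $\rho$ times coordinate $\hat\jmath$ of the last block.

The leaf value is the product of the majority signs of stages 2 and 3. If one level remains, fill it with constant gates and ignore its outcome.

A gate in stage 3 distinguishes the groups on only a $1/M$ fraction of the pairs. Stage 1 steers those very pairs towards that gate.

## 4 Theoretical Analysis

The first lemma limits how strongly any tree can concentrate particular inputs at particular leaves.

**Lemma 1 (Leaf Norm Bound).** *Consider a tree of height at most $h$ satisfying (1), in any dimension. For every probability measure $\mu$ on the unit ball, every $\beta\in(0,1]$, and $\alpha=\beta^{-2}$,*
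$$\sum_l\|p_l\|_{L^\alpha(\mu)}\le\exp\Big(2C(1-\beta)+O\big(h^{1/4}\sqrt{\log h}\big)\Big).$$

By Hölder's inequality and (3), no tree can then identify one of $M$ equally likely inputs with probability above $M^{-1}e^{\Psi(\log M)+O(\Delta)}$. Möbius trees attain this limit.

**Lemma 2 (Identification by Möbius Trees).** *Let $h$ be even and larger than an absolute constant. Suppose $1\le C\le h^{2/3}$ and $\log M\le h^{2/3}$. Then, for every $j$,*
$$P_j\ge M^{-1}\exp\big(\Psi(\log M)-2\Delta\big).$$
*If also $\log M\le C-\Delta$, then $P_j\ge1-1/h$.*

Together, the two lemmas give our main result (proof in Appendix A.4).

**Theorem 1 (Sharp Demographic Parity Bound).** *Fix $\rho>0$ and let $h$ be sufficiently large. Uniformly over $d\ge3$ and $0<\epsilon\le1$,*
$$\mathrm{DP}^*(h,d,\epsilon)=\epsilon\,\exp\Big(\Psi\big(\log\min\{d,1/\epsilon\}\big)+O(\Delta)\Big).$$
*If $\epsilon\ge e^{-C+2\Delta}$ and $d\ge3/\epsilon$, then $\mathrm{DP}^*(h,d,\epsilon)\ge2-O(1/h)$. Both lower bounds are attained by examples in which $n_v(X_0)$ and $n_v(X_1)$ have the same distribution at every node $v$.*

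The theorem locates a sharp threshold. Fix $c\in(0,1)$. If $\epsilon\le e^{-(1+c)C}$, then in every dimension
$$\mathrm{DP}\le\exp\Big(-\frac{c^2}{1+c}\,C+O(\Delta)\Big)\longrightarrow0 .$$
If $\epsilon\ge e^{-(1-c)C}$, a tree in dimension $\lceil3/\epsilon\rceil$ can satisfy (2) and still separate the groups almost perfectly.

*Aranyani* is trained with a penalty on the differences $\mathbb En_v(X_0)-\mathbb En_v(X_1)$. All these differences vanish in our examples. Imposing that constraint exactly, in addition to (2), therefore leaves the theorem unchanged.

The same lemmas settle the corresponding question about expressivity. Let $\chi_1,\dots,\chi_n$ be independent uniform signs. Define $\hat R^*(h,n)$ as the supremum of
$$\frac1n\,\mathbb E\sup_f\sum_{i=1}^n\chi_if(x_i)$$
over all dimensions and all samples in the unit ball, where $f$ ranges over trees of height $h$ satisfying (1).

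**Theorem 2 (Sharp Rademacher Exponent).** *Fix $\rho>0$ and let $h$ be sufficiently large. Uniformly over $n\ge1$, with $N=\log n$,*
$$-\log\hat R^*(h,n)=O(\Delta)+\begin{cases}0,&N\le C,\\ (N-C)^2/N,&C\le N\le\sqrt2\,C,\\ N/2-(2-\sqrt2)\,C,&N\ge\sqrt2\,C.\end{cases}$$

On this exponential scale, decay begins at $n=e^C$, but the rate $n^{-1/2}$ is reached only at $n=e^{\sqrt2C}$. A dimension-free bound must depend on $\rho$, which $2^h/\sqrt n$ does not: a single gate with large enough weights nearly fits arbitrary signs on orthonormal inputs.

## 5 Related Works

**Fairness.** The closest work is Basu Roy Chowdhury et al. (2024), whose Lemmas 1 and 2 prompted our questions. Kim et al. (2025) use the average difference over matched pairs as a fairness constraint on a model's output. Condition (2) is the analogous constraint on each gate. Dwork and Ilvento (2019) showed that fair components can compose into unfair systems, and the product of signs in Section 3.3 is a simple instance of this. We know of no earlier matching upper and lower bounds under (2).

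**Soft trees and online logistic regression.** Soft trees go back to hierarchical mixtures of experts (Jordan and Jacobs, 1994). Azran and Meir (2004) and Akretche et al. (2024) give risk bounds for gated mixtures. Exchanging the roles of input and weights turns a root-to-leaf path into a run of online logistic regression. In that view, $\sum_l\sup_xp_l(x)$ is a contextual Shtarkov sum (Liu et al., 2024), and the regret of online gradient descent (Zinkevich, 2003) bounds it by $e^{O(\rho\sqrt h)}$. Lemma 1 adapts the same distance potential to obtain the exact exponent for every $L^\alpha$ norm. Shamir (2020) proves logistic regret lower bounds using grids of distinguishable parameters. Our points $x_j$ play the role of such a grid, with adaptively chosen queries.

**Coding with feedback.** The sum in Lemma 1 is an exponential form of the order-$\alpha$ information of Sibson (1969). Its use in converse bounds follows Arimoto (1973), and the change of measure in Lemma 2 follows Dueck and Körner (1979). Repeatedly recentring and magnifying a message point is the idea behind posterior matching (Shayevitz and Feder, 2011). Here each query must also be an affine function, of bounded weight norm, of one fixed unit vector. We meet this requirement with the classical feature map of the Möbius-invariant Dirichlet space (Arazy et al., 1985).

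## 6 Conclusion

For sigmoid gates with fixed norm product $\rho$, the tolerance at which paired node-level checks begin to certify demographic parity in every dimension is $\exp(-(1/4+o(1))\rho\sqrt h)$. The function $\Psi$ gives the worst-case exponent at all other tolerances and in all dimensions $d\ge3$. These results are asymptotic in the height, so they do not provide numerical certificates for shallow trees. Whether training ever approaches the extremal trees remains open, as does the true order of the error term.

## Appendix A: Theoretical Proofs

### A.1 Assumptions and Standard Facts

We assume (1) and use three elementary facts.

**(F1)** Since $|(\log\sigma')'|\le1$, we have $e^{-|t|}\le\sigma'(s+t)/\sigma'(s)\le e^{|t|}$.

**(F2)** Since $\sigma'\le1/4$, the KL divergence between Bernoulli laws with logits $s$ and $t$ is at most $(s-t)^2/8$.

**(F3)** The quantity $|\varphi_a(b)|$ is unchanged when the same disc automorphism is applied to $a$ and $b$. Moreover,
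$$1-|\varphi_a(b)|^2=\frac{(1-|a|^2)(1-|b|^2)}{|1-\bar ab|^2}.$$

### A.2 Proof of Lemma 1

Put $\eta=2/(\rho\sqrt h)$ and $\tau=2\rho\sqrt{\eta\log h}$. For large $h$, we have $\tau\le1/2$ and $\eta\rho^2\le1$.

First suppose $\beta\le1-\tau$. Let $\alpha'=1/(1-\beta^2)$ be the exponent conjugate to $\alpha$, and let $\kappa=\min\{1,1-\beta+\tau\}$. Since $1-\beta\le\kappa\le2(1-\beta)$,
$$1/2\le\alpha'\kappa\le2. \tag{6}$$
Define
$$W_m(x)=\exp\Big(\frac{\kappa\|x-m\|^2}{2\eta}\Big),\qquad \lambda=\frac{\kappa\eta\rho^2}{8}+\frac{2\rho^2+4}{h}.$$
We claim that for every tree of height $k$, every finite measure $\nu$ on the unit ball, and every $m\in\mathbb R^d$,
$$\sum_l\|p_l\|_{L^\alpha(\nu)}\le e^{k\lambda}\,\|W_m\|_{L^\alpha(\nu)}. \tag{7}$$
We use induction on $k$. The case $k=0$ holds because $W_m\ge1$. For $k\ge1$, let $(w,b)$ be the parameters of the root.

**Step 1: cut the ball into slabs.** Let $\nu_j$ be the restriction of $\nu$ to the set where $\langle w,x-m\rangle/\tau$, rounded towards zero, equals $j$. Put $m_j=m+j\tau w/\|w\|^2$. If $w=0$, use only $j=0$ and $m_0=m$.

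On slab $j$, the residual $t=\langle w,x-m_j\rangle$ satisfies $|t|\le\tau$ and $jt\ge0$. For $j\ne0$ it follows that
$$\|x-m\|^2-\|x-m_j\|^2=\frac{(t+j\tau)^2-t^2}{\|w\|^2}\ge\frac{j^2\tau^2}{\rho^2}.$$
Hence $W_{m_j}\le h^{-2\kappa j^2}W_m$ on slab $j$, for every $j$. Hölder's inequality and (6) give
$$\sum_j\|W_{m_j}\|_{L^\alpha(\nu_j)}\le\Big(\sum_{j\in\mathbb Z}h^{-j^2}\Big)^{1/\alpha'}\|W_m\|_{L^\alpha(\nu)}\le e^{4/h}\|W_m\|_{L^\alpha(\nu)}. \tag{8}$$

**Step 2: take a gradient step within a slab.** Fix $j$. Let $g_1$ be the root gate and $g_0=1-g_1$. For $y\in\{0,1\}$, put
$$q_y=g_y(m_j),\qquad \xi_y=y-q_1,\qquad m_{j,y}=m_j+\eta\xi_yw,$$
and let $\Lambda(s)=\log\sum_yq_ye^{s\xi_y}$. Then $g_y(x)=q_ye^{\xi_yt-\Lambda(t)}$. Expanding $\|x-m_{j,y}\|^2$ and writing $\vartheta=\kappa\eta\rho^2/2$, we obtain
$$g_yW_{m_{j,y}}\le q_y\,e^{\vartheta\xi_y^2}\,e^{(1-\kappa)\xi_yt-\Lambda(t)}\,W_{m_j}.$$
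Hölder's inequality with weights $q_y$ now yields
$$\sum_y\|g_yW_{m_{j,y}}\|_{L^\alpha(\nu_j)}\le\Big(\sum_yq_ye^{\alpha'\vartheta\xi_y^2}\Big)^{1/\alpha'}\Big(\int e^{\Lambda(\alpha(1-\kappa)t)-\alpha\Lambda(t)}\,W_{m_j}^\alpha\,d\nu_j\Big)^{1/\alpha}. \tag{9}$$

By (6), $\alpha'\vartheta\le\eta\rho^2\le1$. We also have $\sum_yq_y\xi_y^2\le1/4$, and $e^s\le1+s+s^2$ on $[0,1]$. The first factor in (9) is therefore at most
$$e^{\vartheta/4+\alpha'\vartheta^2}\le e^{\kappa\eta\rho^2/8+2\rho^2/h}.$$

For the second factor, we show that $\Lambda(\alpha(1-\kappa)t)\le\alpha\Lambda(t)$ whenever $|t|\le\tau$. This is immediate if $\kappa=1$ or $t=0$, since $\Lambda\ge0$. Otherwise $1-\kappa=\beta-\tau>0$. Now $\Lambda(0)=\Lambda'(0)=0$, and $\Lambda''$ is a translate of $\sigma'$. By (F1),
$$\frac{\Lambda(\alpha(\beta-\tau)t)}{\alpha\Lambda(t)}\le\alpha(\beta-\tau)^2e^{\alpha(\beta-\tau)\tau+\tau}\le(1-\tau/\beta)^2e^{2\tau/\beta}\le1 .$$
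So the second factor in (9) is at most $\|W_{m_j}\|_{L^\alpha(\nu_j)}$.

**Step 3: apply the induction hypothesis.** Use the triangle inequality over slabs. Then apply (7) to subtree $y$, with measure $g_y^\alpha\nu_j$ and centre $m_{j,y}$. With Steps 1 and 2, this gives
$$\sum_l\|p_l\|_{L^\alpha(\nu)}\le e^{(k-1)\lambda}\sum_{j,y}\|g_yW_{m_{j,y}}\|_{L^\alpha(\nu_j)}\le e^{k\lambda}\|W_m\|_{L^\alpha(\nu)},$$
which proves (7).

Take $\nu=\mu$ and $m=0$. On the unit ball $W_0\le e^{\kappa C}$, and $h\lambda=\kappa C+O(1)$. The resulting bound is $\exp(2C(1-\beta)+2\tau C+O(1))$.

If $\beta>1-\tau$, monotonicity of $L^\alpha(\mu)$ norms lets us use the bound at $\beta=1-\tau$, which is $\exp(4\tau C+O(1))$. Since $\tau C=O(h^{1/4}\sqrt{\log h})$, the lemma follows. ∎

### A.3 Proof of Lemma 2

All implied constants in this proof are absolute. We have $1\le D\le2h^{2/3}$, so $\gamma=O(h^{-1/6})$. Fix $j$ and write
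$$u_k=\varphi_{z_k}(\zeta_j),\qquad Y_k=-\log(1-|u_k|^2),\qquad Y_0=D .$$
Let $P$ be the law of the path on input $x_j$. By (4), the logits in round $k$ are the real and imaginary parts of $Au_k$. Let $Q$ be the auxiliary law on paths obtained by using $4\gamma u_k$ instead.

**Step 1: the drift under $Q$.** The map $\varphi_{z_k}$ sends $z_{k+1}$ to $\gamma y$ and $\zeta_j$ to $u_k$. By (F3),
$$\begin{aligned}Y_{k+1}-Y_k&=-\log(1-2\gamma^2)+2\log|1-\gamma\bar yu_k|\\&=2\gamma^2-2\operatorname{Re}\sum_{p=1}^3\frac{(\gamma\bar yu_k)^p}{p}+O(\gamma^4).\end{aligned}$$
In particular, each increment is $O(\gamma)$.

Given the past, $y_1$ and $y_2$ are independent, with means $\tanh(2\gamma\operatorname{Re}u_k)$ and $\tanh(2\gamma\operatorname{Im}u_k)$. Also $\bar y^2=-2\mathrm iy_1y_2$ and $\bar y^3=-2y$. The conditional moments are therefore
$$\mathbb E\bar y=2\gamma\bar u_k+O(\gamma^3),\qquad \mathbb E\bar y^2=O(\gamma^2),\qquad \mathbb E\bar y^3=O(\gamma).$$
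Using $|u_k|^2=1-e^{-Y_k}$, we get
$$\mathbb E_Q[Y_{k+1}-Y_k\mid\text{past}]=-2\gamma^2+4\gamma^2e^{-Y_k}+O(\gamma^4). \tag{10}$$

**Step 2: the walk ends near the target.** Apply the maximal Azuma–Hoeffding inequality to the centred increments. With $Q$-probability at least $1-1/h$, all their partial sums are $O(\gamma\sqrt{h\log h})=O(\sqrt{D\log h})$. On this event there are two cases.

- Suppose $Y_k>\log h$ for all $k<T$. Summing (10) and using $2\gamma^2T=D$ gives $Y_T=O(D^2/h+\sqrt{D\log h})$.
- Otherwise, take the last $k<T$ with $Y_k\le\log h$. The next increment is $O(\gamma)$, and all later drifts (10) are negative. Hence $Y_T\le\log h+O(\sqrt{D\log h})$.

In both cases $Y_T=O(h^{1/3}\sqrt{\log h})$, so $Y_T\le\Delta/2$ for large $h$.

Since $1-|z_T|^2\le2|1-\bar z_T\zeta_j|$, (F3) gives
$$|z_T-\zeta_j|\le|1-\bar z_T\zeta_j|\le2e^{Y_T-D}\le2e^{-\Delta/2}/M<1/M .$$
The points $\zeta_1,\dots,\zeta_M$ are equally spaced on a circle of radius at least $1/2$, so distinct ones are at least $2/M$ apart. Thus $Q(\hat\jmath=j)\ge1-1/h$.

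**Step 3: return to $P$.** Note that $A=4\gamma C/D$. If $\log M\le C-\Delta$, then $D=C$ and $P=Q$. This proves the second assertion.

In general, the chain rule, (F2) and $|u_k|\le1$ give
$$\mathrm{KL}(Q\|P)\le\frac{T(4\gamma-A)^2}{8}=\frac{(D-C)^2}{D}=D-\Psi(D)\le\log M-\Psi(\log M)+\Delta .$$
By data processing,
$$\mathrm{KL}(Q\|P)\ge Q(\hat\jmath=j)\log(1/P_j)-\log2 .$$
Since $\mathrm{KL}(Q\|P)\le2h^{2/3}$, it follows that $\log(1/P_j)\le\mathrm{KL}(Q\|P)+1$ for large $h$. This proves the first assertion. ∎

### A.4 Proof of Theorem 1

Write $N=\log\min\{d,1/\epsilon\}$ and $\delta_v=|n_v(X_0)-n_v(X_1)|$.

**Upper bound.** Let $f_v\in[-1,1]$ be the output of the subtree at $v$, and let $v',v''$ be the left and right children of $v$. Then
$$\begin{aligned}|f_v(X_0)-f_v(X_1)|\le2\delta_v&+n_v(X_0)\,|f_{v'}(X_0)-f_{v'}(X_1)|\\&+(1-n_v(X_0))\,|f_{v''}(X_0)-f_{v''}(X_1)|.\end{aligned}$$
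Iterating from the root gives
$$\mathrm{DP}\le2\sum_v\mathbb E[p_v(X_0)\,\delta_v]. \tag{11}$$

We next construct a random variable $U$ such that
$$\delta_v\le U\ \text{ for all }v,\qquad \mathbb EU\le\epsilon\,e^{N+2\rho}. \tag{12}$$
If $1/\epsilon\le d$, take $U=1$. Otherwise, put $a_v=\sigma'(b_v)w_v$ and $Z=X_0-X_1$. The mean value theorem and (F1) give
$$e^{-\rho}|\langle a_v,Z\rangle|\le\delta_v\le e^{\rho}|\langle a_v,Z\rangle| .$$
Among the vectors $a_v$, choose a basis $a_{v_1},\dots,a_{v_r}$ of their span with maximum volume, where $r\le d$. By Cramer's rule, every $a_v$ has coefficients in $[-1,1]$ in this basis. This is the barycentric spanner argument (Awerbuch and Kleinberg, 2008). So $U=e^{2\rho}\sum_i\delta_{v_i}$ satisfies (12).

If $\mathbb EU=0$, then $\mathrm{DP}=0$. Otherwise, let $\mu$ be the law of $X_0$ after reweighting the pair by $U/\mathbb EU$. For $\beta\in(0,1]$ and $\alpha=\beta^{-2}$, Hölder's inequality gives
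$$\mathbb E[p_v(X_0)\delta_v]\le\big(\mathbb E[p_v(X_0)^\alpha U]\big)^{1/\alpha}\,\epsilon^{1-1/\alpha}\le\epsilon\,e^{\beta^2N+2\rho}\,\|p_v\|_{L^\alpha(\mu)} .$$
The nodes at any one depth are the leaves of a shorter tree. Applying Lemma 1 at each of the $h$ depths in (11), we obtain
$$\mathrm{DP}\le\epsilon\exp\Big(\beta^2N+2C(1-\beta)+O\big(h^{1/4}\sqrt{\log h}\big)\Big).$$
Minimizing over $\beta$ proves the upper bound, by (3).

**Lower bound.** Use the example of Section 3.3. Let $\bar P=M^{-1}\sum_jP_j$. Let $\psi(s)$ be the mean of the majority of $k$ independent signs, each with mean $\tanh(\rho s/2)$. The function $\psi$ is odd. For $s\ge0$, a majority is at least as reliable as one vote, so $\psi(s)\ge\tanh(\rho s/2)$.

Given $J$, $S$ and $\hat\jmath$, the two majorities are independent. The first has mean $S\psi(\sqrt\omega)$. The second has mean $(-1)^aS\psi(t)$ if $\hat\jmath=J$, and mean zero otherwise. Hence
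$$\mathrm{DP}=2\bar P\,\psi(\sqrt\omega)\,\psi(t). \tag{13}$$

Gates outside stage 3 agree on $X_0$ and $X_1$. A stage 3 gate with index $j$ has logit $(-1)^a\rho tS\,\mathbf 1\{J=j\}$. Its law does not depend on $a$, and $\mathbb E\delta_v=\tanh(\rho t/2)/M$. Thus (2) holds if we choose $t$ by
$$\tanh(\rho t/2)=\min\{\epsilon M,\ c_h\},\qquad c_h=\tanh(\rho\sqrt\omega/2)=\Theta(h^{-1/8}).$$

For the general bound, take
$$M=\max\Big\{1,\ \Big\lfloor\tfrac13\min\big\{d,\ 1/\epsilon,\ \exp\big((h')^{2/3}\big)\big\}\Big\rfloor\Big\}.$$
Then $2M+1\le d$ and $\epsilon M\le1$. So $\psi(t)\ge\epsilon Mc_h$, and (13) gives $\mathrm{DP}\ge2c_h^2\,\epsilon M\bar P$.

The Möbius tree in stage 1 has parameter $C'=\rho'\sqrt{h'}/4=C-O(h^{1/4})$. Lemma 2 and the Lipschitz dependence of $\Psi$ on $C$ give
$$M\bar P\ge\exp\big(\Psi(\log M)-O(\Delta)\big).$$
Finally, $\log M\ge\min\{N,(h')^{2/3}\}-\log6$. Truncating $N$ at $(h')^{2/3}$ lowers $\Psi$ by at most $C^2/(h')^{2/3}=O(h^{1/3})$. Therefore $\mathrm{DP}\ge\epsilon\,e^{\Psi(N)-O(\Delta)}$.

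For the remaining assertion, suppose $\epsilon\ge e^{-C+2\Delta}$ and $d\ge3/\epsilon$. Take $M=\lfloor1/\epsilon\rfloor$, so that $2M+1\le d$. For large $h$ we have $\log M\le C'-\Delta$, and Lemma 2 gives $\bar P\ge1-1/h'$. Also $\epsilon M\ge1/2\ge c_h$, so $t=\sqrt\omega$. By Hoeffding's inequality,
$$\psi(\sqrt\omega)\ge1-2e^{-kc_h^2/2}=1-e^{-\Omega(h^{1/4})}.$$
Now (13) gives $\mathrm{DP}\ge2-O(1/h)$. ∎

### A.5 Proof of Theorem 2

**Lower bound.** Take the Möbius tree with $M=\min\{n,\lceil e^{\sqrt2C}\rceil\}$, padded by one level of constant gates if $h$ is odd. Form a sample of size $n$ from its inputs, in which each $x_j$ appears at least $n/(2M)$ times. Let $S_j$ be the sum of the signs on the copies of $x_j$. Khintchine's inequality gives $\mathbb E|S_j|\ge\frac12\sqrt{n/M}$.

Optimize the leaf values, and then apply Jensen's inequality conditionally on $S_{\hat\jmath(l)}$:
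$$\hat R^*(h,n)\ge\frac1n\sum_l\mathbb E\Big|\sum_jS_jp_l(x_j)\Big|\ge\frac1n\sum_jP_j\,\mathbb E|S_j|\ge\frac12\sqrt{\frac Mn}\,\min_jP_j .$$
Lemma 2 and (3) give the required lower bound in all three ranges.

**Upper bound.** Fix a sample $x_1,\dots,x_n$ with empirical measure $\mu$. To take the supremum over gates, we use a PAC-Bayes argument with Gaussian weights, as in Langford and Shawe-Taylor (2002).

*Step 1: write each gate as an expectation.* Every branch probability has the form $g(x)=\sigma(\rho\langle u,x\rangle+b)$ with $\|u\|\le1$. Multiply $s\mapsto\sigma(\rho s+b)$ by a fixed smooth cutoff that equals one on $[-1,1]$ and is supported in $(-\pi,\pi)$. The product and its first four derivatives are bounded uniformly in $b$. Its Fourier series therefore gives
$$g(x)=\sum_{k\in\mathbb Z}c_k\operatorname{cas}(k\langle u,x\rangle),\qquad |c_k|\le K\nu_k .$$
Here $\operatorname{cas}=\cos+\sin$, the constant $K$ depends only on $\rho$, and $\nu_k\propto(1+|k|)^{-4}$ is a probability distribution.

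Draw $k\sim\nu$. Given $k$, independently draw a sign $s$ with mean $c_k/(K\nu_k)$ and a vector $G\sim\mathcal N(ku,I)$. The random function
$$\Gamma(x)=Ks\,e^{\|x\|^2/2}\operatorname{cas}(\langle G,x\rangle)$$
has mean $g(x)$ and satisfies $|\Gamma|\le3K$ on the unit ball.

As a reference law, draw $k\sim\nu$, a uniform sign $s$, and $G\sim\mathcal N(0,I)$, independently. The law of $(k,s,G)$ above has KL divergence at most $\log2+\frac12\sum_k\nu_kk^2=O(1)$ from this reference.

*Step 2: control all leaves at once.* Let $p=\prod_{r=1}^hg_r$ be a leaf probability. For each $r$, average $m=\lceil9K^2h^2\rceil$ independent copies of the function $\Gamma$ for $g_r$. Let $H$ be the product of these $h$ independent averages. Then $H$ is a fixed function of $hm$ triples. Their joint law $\Pi_p$ has divergence $O(h^3)$ from the product reference law $\Pi_0$. Each average has variance at most $h^{-2}$, so
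$$\mathbb E_{\Pi_p}H(x)=p(x),\qquad \mathbb E_{\Pi_p}H(x)^2\le\tilde p(x)^2,\qquad\text{where }\ \tilde p=\prod_{r}(g_r+1/h).$$

Let $V=\sum_i\chi_iH(x_i)\big/\big(\sum_iH(x_i)^2\big)^{1/2}$, with $0/0=0$. For fixed $H$, the variable $V$ is 1-subgaussian, so $\mathbb E_\chi e^{V^2/4}\le\sqrt2$. The Donsker–Varadhan inequality states that $\mathbb E_\Pi F\le\mathrm{KL}(\Pi\|\Pi_0)+\log\mathbb E_{\Pi_0}e^F$. For a suitable constant $K'$ depending only on $\rho$, it gives
$$\mathbb E_{\Pi_p}V^2\le Z^2:=K'h^3+4\log\mathbb E_{\Pi_0}e^{V^2/4}.$$
The variable $Z\ge0$ does not depend on $p$, and $\mathbb E_\chi Z^2=O(h^3)$ by Jensen's inequality. By Cauchy–Schwarz, for every leaf of every tree and every $\alpha\in[1,2]$,
$$\Big|\sum_i\chi_ip(x_i)\Big|\le Z\Big(\sum_i\tilde p(x_i)^2\Big)^{1/2}\le Z\,n^{1/\alpha}\,\|\tilde p\|_{L^\alpha(\mu)}. \tag{14}$$

*Step 3: sum over leaves.* Replace each gate of a tree independently, with probability $2/(h+2)$, by the constant gate $1/2$. The resulting tree satisfies (1), and its expected leaf probabilities are $(1+2/h)^{-h}\tilde p_l$. By Minkowski's inequality, the bound of Lemma 1 thus holds for $\sum_l\|\tilde p_l\|_{L^\alpha(\mu)}$, up to a factor $e^2$.

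Summing (14) over leaves gives, for every $\beta\in[1/\sqrt2,1]$,
$$\hat R^*(h,n)\le\exp\big(-(1-\beta^2)N+2C(1-\beta)+O(\Delta)\big).$$
Take $\beta=1$, $\beta=C/N$ and $\beta=1/\sqrt2$ in the three respective ranges of $N$. ∎
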